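\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\varepsilon}
\renewcommand{\d}{\mathrm d}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\calC}{\mathcal C}
\newcommand{\calK}{\mathcal K}
\newcommand{\calP}{\mathcal P}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\par\nobreak}

\begin{document}

\title{Collapse of the Hilbertian shape metric on 3d open surfaces, with a sharp Sobolev threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a recent level set method for optimizing open curves in the plane, the descent direction derives from a metric that measures the normal velocity in a first-order Sobolev norm, and the tangential velocity of the boundary in $L^2$. This article examines how far the properties of this metric extend to three space dimensions. In 2d, it locally controls the Hausdorff distance among curves of bounded length. In 3d, we prove that any two isotopic, smooth, two-sided open surfaces are at geodesic distance zero. The short paths have zero normal velocity, and their surfaces have uniformly bounded area and second fundamental form, so that no norm on the normal component can prevent the collapse. When both scalar components of the velocity are measured in the space $H^s$ of the ambient domain, the distance between isotopic open surfaces vanishes identically if and only if $s\le 3/2$. For isotopic closed hypersurfaces, the same construction gives vanishing distance for $s\le 1$ in 2d, which is sharp, and for $s<3/2$ in higher dimensions; in 3d, only the value $s=3/2$ is left undecided. This covers the usual $H^1$ extension of the scalar normal velocity in every dimension.
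\end{abstract}

\maketitle

\hrule
\tableofcontents
\vspace{-0.5cm}
\hrule
\bigskip

\section{Introduction}

\noindent A gradient algorithm for shape optimization needs an inner product to turn a shape derivative into a velocity. In the Level Set Method \cite{OS}, this is commonly supplied by the Hilbertian extension-regularization procedure \cite{ADJ,Burger,dG}: the \emph{scalar} normal velocity is sought in a Sobolev space, typically $H^1(D)$, where $D$ is the computational domain. Such a choice defines a Riemannian metric on the set of shapes \cite{Schulz,Welker}, hence a length for paths of shapes and a geodesic distance. Implicit time discretizations, trust regions defined by the distance, and convergence proofs based on the finite length of a trajectory all presuppose that a short path cannot change a shape much.

In infinite dimensions, this may be false. Michor and Mumford \cite{MM06,MM05} discovered that the $L^2$ metric on closed submanifolds has vanishing geodesic distance: a fine zigzag sweeps a large region with a small normal velocity. One derivative is known to remove this pathology when it bears on the velocity \emph{vector}. This was shown for intrinsic Sobolev metrics on closed surfaces by Bauer, Harms and Michor \cite{BHM}, and for ambient vector fields in \cite{MM05}. For the $H^s$ metrics on the diffeomorphism group of a manifold of dimension at least two, Jerrard and Maor \cite{JM} proved that the distance vanishes exactly when $s<1$, improving on \cite{BBHM}. For parametrized closed curves, Bauer, Heslin and Maor \cite{BHeM} proved that the intrinsic metric of order $q$ is non-degenerate exactly when $q>1/2$. The positive results do not apply to the scalar Hilbertian procedure, because a bound on a function $v$ gives no uniform bound on the derivatives of the vector field $vn$.

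The starting point of the present work is the article \cite{Dap} by Dapogny, where an open curve is described by two level set functions, following \cite{Smereka}. In accordance with this description, the descent direction is computed in two pieces, see \cite[\S 5.1]{Dap}. The normal velocity is regularized by an inner product that contains both the $H^1(D)$ norm and the Dirichlet energy along the curve, while the tangential velocity of the boundary is read directly from the shape derivative. That article deals with planar curves. Its stated goal is the case of open surfaces in 3d, for which it anticipates no theoretical obstacle.

We show that the metric behind this descent direction behaves in opposite ways in the two dimensions. Among planar curves of bounded length, it locally controls the Hausdorff distance. Among open surfaces, it induces the zero distance on each isotopy class, even under a bound on the area. Any isotopy can indeed be replaced with a motion of the contour alone, with \emph{zero} normal velocity and arbitrarily small cost. The natural remedy, which is to regularize the velocity of the contour with the same inner product as the normal velocity, does not help. In the scale $H^s(D)$, the collapse persists up to $s=3/2$ included, and stops there. The construction also applies to closed hypersurfaces, for which the scalar $H^1(D)$ metric turns out to be degenerate in every dimension, unlike its vector-valued counterpart. To the best of our knowledge, neither open surfaces nor these scalar ambient metrics have been the subject of a vanishing theorem so far.

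Our proofs borrow three ideas. The comb of Section~\ref{sec.core} descends from the zigzag of \cite{MM06,MM05}. Logarithmic profiles were used at a critical exponent in \cite{BBHM}, and the transport of thin sets is central in \cite{JM}. The passage from the displacement of a small set to the vanishing of a distance originates in Hofer geometry \cite{EP}, see also \cite{BHP}. The ingredients specific to our setting are a moving tip whose \emph{shape} makes the normal velocity logarithmic, the assembly of a thin wall from a row of tubes, and the reduction of an isotopy of open surfaces to tangential motions.

The article proceeds as follows. Section~\ref{sec.set} defines the metrics and states the results. The lower bounds, which are elementary, are proved in Section~\ref{sec.low}. Section~\ref{sec.core} contains the main construction, in a general Riemannian manifold, and Section~\ref{sec.app} applies it to closed and open shapes. The cases that remain open are listed in Section~\ref{sec.concl}. Two appendices contain the technical estimates.

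\section{Hilbertian metrics on open and closed shapes}\label{sec.set}

\noindent We fix the notation in Section~\ref{sec.paths} and introduce the metrics in Section~\ref{sec.metrics}. The results are gathered in Section~\ref{sec.results}.

\subsection{Shapes, paths and velocities}\label{sec.paths}

Let $D\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. A \emph{shape} is a compact, embedded, $\calC^\infty$ hypersurface $\Gamma\subset D$, equipped with a unit normal field $n$. Its boundary, or contour, is denoted by $\Sigma$, and $n_\Sigma$ is the outward unit conormal. The shape is \emph{closed} if $\Sigma=\emptyset$, and \emph{open} if each of its connected components has a non-empty boundary. We write $|\Gamma|$ for its length or area, and $d^H$ for the Hausdorff distance.

A \emph{path} is a family $\Gamma_t=F_t(\Gamma_0)$, $t\in[0,1]$, where $F_t$ is a smooth, compactly supported isotopy of $D$ with $F_0=\mathrm{Id}$; the orientation is transported by $F_t$. Two shapes are \emph{isotopic} if a path joins them. By the isotopy extension theorem \cite[Chap.~8]{Hirsch}, every smooth family of embeddings defines a path. Paths can be reversed and, after a change of time variable, concatenated. With $\theta_t=(\partial_tF_t)\circ F_t^{-1}$, the normal and conormal velocities are
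$$v_t=\theta_t\cdot n\ \text{ on }\Gamma_t,\qquad w_t=\theta_t\cdot n_\Sigma\ \text{ on }\Sigma_t.$$
They depend only on the family $\Gamma_t$. If $\Gamma_t=\{\phi=0,\ \psi\le0\}$ is described by two level set functions, $v$ moves the hypersurface $\{\phi=0\}$, and $w$ moves the contour within it.

\subsection{The metrics and their geodesic distances}\label{sec.metrics}

For fixed $\alpha>0$ and $\beta\ge0$, let
$$a(V,V)=\alpha^2\int_D|\nabla V|^2+\int_DV^2+\alpha^2\int_\Gamma|\nabla_\Gamma V|^2+\beta\int_\Gamma V^2,$$
and
\begin{equation}\label{eq.Na}
N_a(v,w)^2=\inf_{V|_\Gamma=v}a(V,V)+\int_\Sigma w^2 .
\end{equation}
Extensions are taken in $\calC^\infty(\overline D)$, and the last integral is a sum when $d=2$. The inner product of \cite[\S5.1]{Dap} corresponds to $d=2$ and $\beta=0$, and the descent direction used there is the negative gradient for the metric \eqref{eq.Na}. For $s\ge0$, we also consider the metric where both components are regularized in $H^s(D)$:
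\begin{equation}\label{eq.Ns}
N_s(v,w)^2=\inf_{V|_\Gamma=v}\|V\|^2_{H^s(D)}+\inf_{W|_\Sigma=w}\|W\|^2_{H^s(D)}.
\end{equation}
For closed shapes the terms in $w$ are absent, and $N_1$ is the classical Hilbertian metric.

The length of a path for one of these metrics $N$ is $\int_0^1N(v_t,w_t)\,\d t$. The geodesic distances $\dist_a$ and $\dist_s$ between two isotopic shapes are the infima of the lengths of the paths joining them.

\subsection{Statement of the results}\label{sec.results}

We begin with the situations where length controls displacement.

\begin{proposition}\label{prop.low}
\begin{enumerate}[(i)]
\item If $s>d/2$, there is $c>0$ such that $\dist_s(\Gamma_0,\Gamma_1)\ge c\,d^H(\Gamma_0,\Gamma_1)$ for all isotopic shapes $\Gamma_0,\Gamma_1$.
\item Let $d=2$, let $\Gamma_0$ be open, and let $\ell$ be the smallest diameter of its components. Consider a path $\Gamma_t$, and assume either that $\beta>0$, or that $|\Gamma_t|<\Lambda<\infty$ for all $t$. Then its $N_a$-length is at least $c\min(d^H(\Gamma_0,\Gamma_1),\ell/4)$, where $c>0$ depends only on $D,\alpha,\ell$, and on $\beta$ or $\Lambda$ respectively.
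\end{enumerate}
\end{proposition}

Our main result shows that both variants of (ii) fail completely in 3d.

\begin{theorem}\label{th.open}
Let $d=3$ and $\Lambda\in(0,\infty]$. Let $\Gamma_0,\Gamma_1$ be open surfaces, joined by a path of surfaces with area less than $\Lambda$. There exists a finite family of compact smooth surfaces in $D$, with areas less than $\Lambda$, with the following property. For every $\e>0$, there are a path $\Gamma_t$ from $\Gamma_0$ to $\Gamma_1$ and extensions $W_t\in\calC_c^\infty(D)$ of its conormal velocity $w_t$ such that:
\begin{enumerate}[(i)]
\item for all $t$, $v_t=0$ and $\Gamma_t$ is contained in a member of the family;
\item $\displaystyle\int_0^1\Big(\|w_t\|_{L^2(\Sigma_t)}+\|W_t\|_{H^1(\Gamma_t)}+\|W_t\|_{H^{3/2}(D)}\Big)\,\d t\le\e.$
\end{enumerate}
In particular, $\dist_a(\Gamma_0,\Gamma_1)=0$, and $\dist_s(\Gamma_0,\Gamma_1)=0$ for all $s\le3/2$.
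\end{theorem}

\begin{remark}
The family does not depend on $\e$. Hence the area of $\Gamma_t$, its second fundamental form and all the derivatives of the latter are bounded uniformly in $t$ and $\e$; only the contour becomes complicated. The distance thus remains zero if \eqref{eq.Na} is weighted by these quantities, if the norm of $v$ is replaced with any other norm, or if $w$ is regularized with the inner product $a$.
\end{remark}

The next result concerns the normal component alone.

\begin{theorem}\label{th.closed}
Assume that $d=2$ and $s\le1$, or that $d\ge3$ and $s<3/2$. Then $\dist_s(\Gamma_0,\Gamma_1)=0$ for all isotopic closed shapes. The same is true of two open shapes related by an isotopy that fixes a neighborhood of the contour, even if only such isotopies are admitted.
\end{theorem}

Combined with Proposition~\ref{prop.low}~(i), these theorems give the following thresholds.

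\begin{corollary}
On each isotopy class, $\dist_s$ behaves as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & vanishes identically & is at least $c\,d^H$\\ \hline
closed curves in 2d & $s\le1$ & $s>1$\\
open surfaces in 3d & $s\le3/2$ & $s>3/2$\\
closed surfaces in 3d & $s<3/2$ & $s>3/2$
\end{tabular}
\end{center}
\end{corollary}

For closed or clamped surfaces, we do not know whether $\dist_a$ or $\dist_{3/2}$ vanishes. We prove that they control neither the position of a surface nor the enclosed volume.

\begin{proposition}\label{prop.crit}
Let $d=3$ and let $\Gamma_0$ be a shape. There is $c>0$ such that, for every $\e>0$, each of the following is achieved by a path that starts from $\Gamma_0$, fixes a neighborhood of its contour, and has length at most $\e$ for both $N_a$ and $N_{3/2}$:
\begin{enumerate}[(i)]
\item $d^H(\Gamma_0,\Gamma_1)\ge c$, while $|\Gamma_t|\le|\Gamma_0|+\e$ for all $t$;
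\item if $\Gamma_0$ bounds a domain, the volume of this domain increases by at least $c$.
\end{enumerate}
\end{proposition}

\begin{remark}
These statements concern the metrics, not the trajectories of a particular algorithm, and they do not affect the descent property in \cite{Dap}. They do rule out arguments based on the geodesic distance. For instance, for open surfaces, the implicit step $\min_\Gamma\big(J(\Gamma)+\frac1{2\tau}\dist_a(\Gamma,\Gamma_0)^2\big)$ is the minimization of $J$ over the whole isotopy class of $\Gamma_0$, whatever the time step $\tau$.
\end{remark}

\section{Lower bounds on the length of a path}\label{sec.low}

\noindent The bounds of this section rest on the embedding of the velocity space into $L^\infty$, as in \cite{BBHM}. The stopping argument in the second step follows \cite{BHeM}.

\begin{proof}[Proof of Proposition~\ref{prop.low}]
Let $I(t)=\int_0^t\big(\|v_\tau\|_{L^\infty}+\|w_\tau\|_{L^\infty}\big)\,\d\tau$.

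\step{Step 1: We prove that $d^H(\Gamma_0,\Gamma_t)\le I(t)$.}
For $p\in\R^d$, the function $t\mapsto d(p,\Gamma_t)$ is Lipschitz. At a time where it is positive and differentiable, its derivative equals $\theta_t(x)\cdot e$, where $x\in\Gamma_t$ is a closest point to $p$ and $e=(x-p)/|x-p|$. The vector $e$ is parallel to $n$ if $x\notin\Sigma_t$, and it is a combination of $n$ and $n_\Sigma$ otherwise. Hence $|d(p,\Gamma_t)-d(p,\Gamma_0)|\le I(t)$, and we take the supremum over $p$. Statement (i) follows, since $H^s(D)\subset\calC(\overline D)$ for $s>d/2$.

\step{Step 2: We bound the velocity of a planar curve.}
Step 1 applies to each component. So, as long as $I(t)\le\ell/4$, each component $A$ of $\Gamma_t$ has diameter at least $\ell/2$. Let $V$ extend $v_t$. If $\beta>0$, the one-dimensional Sobolev inequality gives $\|v_t\|_{L^\infty(A)}^2\le C\,a(V,V)$.

Assume instead that $|\Gamma_t|<\Lambda$. Extend $V$ to $H^1(\R^2)$ by a bounded extension operator, and choose axes such that the projection of $A$ on the first one has length at least $\ell/2$. On almost every vertical line, the supremum of $V^2$ is at most the integral of $V^2+|\nabla V|^2$. Integrating over the lines that meet $A$, we get
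$$\frac\ell2\min_AV^2\le C\|V\|_{H^1(D)}^2 .$$
The oscillation of $V$ on $A$ is at most $\Lambda^{1/2}\|\nabla_\Gamma V\|_{L^2(A)}$, so that again $\|v_t\|^2_{L^\infty(A)}\le C\,a(V,V)$.

In both cases $I'(t)\le CN_a(v_t,w_t)$ while $I(t)\le\ell/4$. The length is therefore at least $c\min(I(1),\ell/4)$, and Step 1 concludes.
\end{proof}

\begin{remark}\label{rem.vector}
One derivative is enough, in any dimension, if it bears on the vector $\theta$. For $f\in\calC_c^\infty(D)$, the quantity $E(t)=\int_{\Gamma_t}f^2$ satisfies
$$|E'(t)|=\Big|\int_{\Gamma_t}\big(f^2\,\mathrm{div}_\Gamma\theta_t+2f\nabla f\cdot\theta_t\big)\Big|\le C_f\,E(t)^{1/2}\|\theta_t\|_{H^1(\Gamma_t)}.$$
Thus $\int_0^1\|\theta_t\|_{H^1(\Gamma_t)}\d t$ has a positive lower bound when $\Gamma_0\ne\Gamma_1$ as sets. This is a local form of the volume estimates of \cite{MM05,BHM}. The collapse in Theorem~\ref{th.open} is therefore due to the splitting of the velocity into scalar components.
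\end{remark}

\section{Inexpensive motions of a hypersurface in a Riemannian manifold}\label{sec.core}

\noindent Both theorems follow from one construction. It will be applied to a shape moving in $D$ and to a contour moving in a curved surface, so we carry it out in a Riemannian manifold $(M,g)$ without boundary, of dimension $m\ge2$. In this section and in Appendix~\ref{app.tooth},
$$s=1\ \text{ if }m=2,\qquad 1\le s<3/2\ \text{ if }m\ge3.$$
Let $S_t$ be a path of cooriented hypersurfaces of $M$, with normal velocity $u_t$, and let $U_t\in\calC_c^\infty(M)$ be extensions of $u_t$. Their \emph{cost} is
$$\int\big(\|U_t\|_{H^1(M)}+\|u_t\|_{L^2(S_t)}\big)\,\d t\ \text{ if }m=2,\qquad\int\|U_t\|_{H^s(M)}\,\d t\ \text{ if }m\ge3.$$
The extensions will be supported in a fixed compact set, on which all the usual definitions of the $H^s$ norm are equivalent.

\begin{proposition}\label{prop.core}
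Let $S_0,S_1\subset M$ be compact cooriented hypersurfaces, related by a compactly supported isotopy that fixes a neighborhood of the (possibly empty) boundary of $S_0$. There is a compact set $K\subset M$ such that, for every $\e>0$, they are related by another such isotopy, with extensions $U_t$ supported in $K$, whose cost is at most $\e$.
\end{proposition}

Loosely speaking, we grow many thin teeth on the hypersurface, thicken them until they almost touch, and then retract the thin gaps between them. The thickening sweeps almost all the volume. It is cheap because the sides of all the teeth move with the same \emph{scalar} velocity, although they move in opposite directions.

\subsection{Teeth and combs}

Let $Z=(\R/\Z)^{m-2}$, which is a point if $m=2$. We work in the model box $Q=(-3,3)^2\times Z$, with coordinates $(x,y,z)$ and a metric $g$ that is smooth on $\overline Q$. Constants $C,c$ may depend on $g$, $m$ and $s$.

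Fix a smooth odd function $\sigma$ with $\sigma'>0$ on $(-1,1)$ and $\sigma=1$ on $[1,\infty)$. Let
$$\gamma(Y)=-e^{-Y/(1-Y)}\ \text{ for }Y<1,\qquad\gamma(Y)=0\ \text{ for }Y\ge1.$$
This function is smooth and non-decreasing, with $\gamma(0)=-1$ and
\begin{equation}\label{eq.gamma}
|\gamma|\le16\,\gamma'\quad\text{on }[-3,\infty).
\end{equation}
For $0<r<1/4$, set $G_r(y)=\gamma(y/r)-\gamma((1-y)/r)$. Then $G_r(0)=-1$, $G_r=0$ on $[r,1-r]$, and $G_r(1-y)=-G_r(y)$.

Let $E\subset[0,1]$ be a finite set and $a>r$, the points of $E$ being more than $2(a+r)$ apart. The associated \emph{comb} is
\begin{equation}\label{eq.comb}
S(E,a,r)=\Big\{(x,y,z)\in Q,\ \ \sigma\Big(\frac{d(x,E)-a}r\Big)+G_r(y)=0\Big\}.
\end{equation}
The defining function is smooth. Its gradient does not vanish on the comb, since $\sigma'>0$ where $\sigma=0$ and $G_r'>0$ where $G_r\neq0$. The comb lies in $\{0\le y\le1\}$. It consists of the floor $\{y=0\}$, carrying rectangular teeth of height $1$ and half-width $a$ centered on $E$, with corners rounded at scale $r$.

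A single thin tooth is cheap. This is the technical heart of the argument, and it is proved in Appendix~\ref{app.tooth}.

\begin{lemma}\label{lem.tooth}
Fix $x_0\in[0,1]$ and $\kappa\in(0,1)$, and let $\rho=1/L$, with $L$ a large integer. There is a path from $\{y=0\}$ to $S(\{x_0\},2\rho,\rho)$ whose cost tends to $0$ as $L\to\infty$. The motion and the extensions are supported in $\{|x-x_0|\le\kappa,\ -1\le y\le2\}$.
\end{lemma}

\subsection{Raising a plateau}

We now lift a whole piece of the floor to height $1$.

\begin{lemma}\label{lem.plateau}
Let $\delta=1/N$ and $\rho=1/L$, with integers $N\ge2$ and $L\ge16N$. There is a hypersurface $\calP_{\delta,\rho}\subset Q$, independent of $g$, which coincides with $\{y=1\}$ in the region $\{0\le x\le1\}$, and which is joined to $\{y=0\}$ by paths satisfying
$$\limsup_{L\to\infty}\ \mathrm{cost}\le C\delta^{3/2-s}.$$
The motion and the extensions are supported in $[-2,2]^2\times Z$.
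\end{lemma}

\begin{proof}
Let $E=\{0,\delta,2\delta,\dots,1\}$.

\step{Step 1: We grow the teeth.}
We apply Lemma~\ref{lem.tooth} at each point of $E$ in turn, with $\kappa=\delta/4$. This leads to $S(E,2\rho,\rho)$, at a cost that tends to $0$ as $L\to\infty$ for fixed $\delta$.

\step{Step 2: We thicken the teeth.}
For $0<a<\delta/2$, let $\mu(a)=\min(a,\delta/2-a)$. Choose a smooth function $r(a)$ such that $\mu/4\le r\le\mu/2$, $|r'|\le1$, and $r=\mu/2$ where $\mu\le\delta/8$. We follow the path $S(E,a,r(a))$, using $a\in[2\rho,\delta/2-2\rho]$ as the time variable. If $\Phi$ is the function in \eqref{eq.comb}, the normal velocity is $u=-\partial_a\Phi/|\d\Phi|_g$. On the part $r\le y\le1-r$ of the comb, it reduces to
$$u=1/|\d x|_g,$$
which is the trace of a fixed smooth function on $\overline Q$.

It remains to treat the two layers $|y|\le2r$ and $|y-1|\le2r$, which are symmetric. In the first one, with $\xi=(d(x,E)-a)/r$ and $Y=y/r$, we have
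$$\Phi=\sigma(\xi)+\gamma(Y),\qquad r\,\partial_a\Phi=-\sigma'(\xi)(1+r'\xi)-r'Y\gamma'(Y).$$
Since $|\sigma|+\sigma'\ge c$, \eqref{eq.gamma} implies $r^2|\d\Phi|_g^2+\Phi^2\ge c$. Therefore, the function
$$\widehat U=\frac{-r\,\partial_a\Phi}{(r^2|\d\Phi|_g^2+\Phi^2)^{1/2}}$$
extends $u$ in both layers, and it satisfies $|\nabla^k\widehat U|\le Cr^{-k}$ for $k\le2$.

Let $\chi_r(y)$ be a cutoff at scale $r$, supported in the layers and equal to $1$ within distance $r$ of $\{0,1\}$. Let $\chi_0\in\calC_c^\infty((-2,2)^2)$ be equal to $1$ on $[-\frac32,\frac32]^2$; outside this square, $u=0$. Then
$$U=\frac{\chi_0}{|\d x|_g}+\chi_0\chi_r\Big(\widehat U-\frac1{|\d x|_g}\Big)$$
extends $u$. The support of the second term has volume at most $Cr$, so Lemma~\ref{lem.interp} gives $\|U\|_{H^s}\le Cr^{1/2-s}$. As $s<3/2$,
$$\int\|U\|_{H^s}\,\d a\le C\int_0^{\delta/2}\mu(a)^{1/2-s}\,\d a\le C\delta^{3/2-s},$$
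uniformly in $\rho$. When $m=2$, the comb is made of $O(N)$ arcs that are monotone in both coordinates, so its length is at most $C/\delta$. As $|u|\le C$, we also get $\int\|u\|_{L^2}\,\d a\le C\delta^{1/2}$.

\step{Step 3: We retract the gaps.}
Now $a=\delta/2-2\rho$ and $r=\rho$. Near the midpoint $x_0$ of two consecutive points of $E$, we have $d(x,E)-a=2\rho-|x-x_0|$. By the symmetries of $\sigma$ and $G_\rho$, the comb coincides in $\{|x-x_0|\le\delta/2\}$ with the image of $S(\{x_0\},2\rho,\rho)$ under $y\mapsto1-y$. We apply Lemma~\ref{lem.tooth} to the reflected metric, with $\kappa=\delta/4$, and follow the path backwards. This removes the $N$ gaps, at a cost that tends to $0$ as $L\to\infty$. The resulting hypersurface $\calP_{\delta,\rho}$ does not depend on $g$.
\end{proof}

\subsection{From the model box to an arbitrary isotopy}

Two hypersurfaces that differ only under the plateau can both be moved cheaply to that plateau. This observation completes the construction.

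\begin{proof}[Proof of Proposition~\ref{prop.core}]
The conclusion defines an equivalence relation, so it is enough to compare nearby hypersurfaces of the given path. We may thus assume that, in a tubular neighborhood $S_0\times[-4,4]$ with rescaled normal coordinate, $S_1$ is the graph of a function $f$ with $|f|<1/4$, supported in the interior of $S_0$.

The torus $Z$ embeds as a two-sided hypersurface in a ball of $\R^{m-1}$. Hence there are finitely many embeddings $\iota_i$ of $[-3,3]\times Z$ into the interior of $S_0$ such that the sets $\iota_i((0,1)\times Z)$ cover the support of $f$. Let $(\chi_i)$ be a subordinate partition of unity on this support, let $f_i=\sum_{j\le i}\chi_jf$, and let $S^i$ be the graph of $f_i$. It suffices to join $S^{i-1}$ to $S^i$.

We identify $\overline Q$ with a subset of $M$ through
$$(x,y,z)\mapsto\big(\iota_i(x,z),\ y+f_{i-1}(\iota_i(x,z))\big).$$
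In this box, $S^{i-1}=\{y=0\}$ and $S^i=\{y=k(x,z)\}$, where $|k|<1/4$ and $k$ is supported in $\{0<x<1\}$. The two hypersurfaces coincide outside the box. Choose $\omega\in\calC_c^\infty(-\frac12,\frac12)$ with $\omega(0)=1$ and $|\omega'|\le3$. Then
$$F(x,y,z)=(x,\ y+k(x,z)\omega(y),\ z)$$
is a diffeomorphism of $Q$. It maps $S^{i-1}$ onto $S^i$, and it fixes every plateau $\calP_{\delta,\rho}$ pointwise.

Apply Lemma~\ref{lem.plateau} to the metrics $g$ and $F^*g$, with the same $\delta$ and $\rho$. The first path joins $S^{i-1}$ to $\calP_{\delta,\rho}$. The image under $F$ of the second one joins $S^i$ to $\calP_{\delta,\rho}$, and its normal velocity for $g$ is extended by $U_t\circ F^{-1}$. Composition with $F^{-1}$ is bounded on $H^s$. The total cost is therefore less than $\e$ if we choose first $\delta$, then $\rho$, small enough. All supports lie in the finitely many boxes, which do not depend on $\e$.
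\end{proof}

\section{Applications to closed and open shapes}\label{sec.app}

\noindent Theorem~\ref{th.closed} is Proposition~\ref{prop.core} for $M=D$, the case $s<1$ being a consequence of the case $s=1$. We prove Theorem~\ref{th.open} in Section~\ref{sec.open} and Proposition~\ref{prop.crit} in Section~\ref{sec.crit}.

\subsection{Moving an open surface by its contour alone}\label{sec.open}

To deform a small patch of an open surface, we let the contour recede until the patch has disappeared. The contour then advances again along the deformed surface.

\begin{proof}[Proof of Theorem~\ref{th.open}]
Call \emph{support surface} the interior $M$ of an open shape $\overline M\subset D$ with area less than $\Lambda$. It has no compact component.

\step{Step 1: We move a surface within a fixed support surface.}
Let $\Gamma,\Gamma'\subset M$ be two shapes related by a compactly supported isotopy of $M$. Apply Proposition~\ref{prop.core}, with $m=2$, to their contours, cooriented by the outward conormals. We obtain isotopies $F_t$ of $M$ with arbitrarily small cost. The compact regions $F_1(\Gamma)$ and $\Gamma'$ have the same cooriented boundary, so they are equal, because $M$ has no compact component.

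The path $\Gamma_t=F_t(\Gamma)$ stays in $M$. Hence $v_t=0$, and $w_t$ is the normal velocity $u_t$ of $\Sigma_t$ in $M$. The functions $U_t$ are supported in a fixed compact subset of $M$. A standard right inverse of the trace operator \cite[Chap.~3]{McLean} extends them to functions $W_t\in\calC_c^\infty(D)$ with $\|W_t\|_{H^{3/2}(D)}\le C\|U_t\|_{H^1(M)}$. Moreover, $\|W_t\|_{H^1(\Gamma_t)}\le\|U_t\|_{H^1(M)}$. The integral in (ii) is thus arbitrarily small.

\step{Step 2: We change the support surface.}
As before, it is enough to join a surface $\Gamma$ of the given path to every nearby surface $\Gamma'$ of this path. Let $M$ be a support surface obtained by adding a thin collar to $\Gamma$. Fix a compact neighborhood $K_0$ of $\Gamma$ in $M$, and a finite partition of unity $(\chi_i)_{1\le i\le k}$ on $K_0$, each $\chi_i$ being supported in a closed disc $B_i\subset M$.

If $\Gamma'$ is close enough to $\Gamma$, its normal projection $\Gamma''$ on $M$ is isotopic to $\Gamma$ within $M$. Furthermore, $\Gamma'$ is the normal graph over $\Gamma''$ of a smooth function $f$ on $M$, supported in $K_0$ and small in $\calC^1$. For $0\le i\le k$, let
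$$T_i(p)=p+\sum_{j\le i}\chi_j(p)f(p)\,n(p),\qquad M_i=T_i(M).$$
For small $f$, the $T_i$ are embeddings and the $M_i$ are support surfaces. Step 1 joins $\Gamma$ to $T_0(\Gamma'')=\Gamma''$, and $T_k(\Gamma'')=\Gamma'$. It remains to join $T_{i-1}(\Gamma'')$ to $T_i(\Gamma'')$.

Every component of $M$ meets $M\setminus\Gamma''$. So a compactly supported isotopy of $M$ shrinks the disc $B_i$ and slides it into $M\setminus\Gamma''$. The inverse isotopy carries $\Gamma''$ to a surface $\Gamma^*$ that is disjoint from $B_i$, whence $T_{i-1}(\Gamma^*)=T_i(\Gamma^*)$. We now use Step 1 twice:
$$T_{i-1}(\Gamma'')\ \xrightarrow{\ \text{within }M_{i-1}\ }\ T_{i-1}(\Gamma^*)=T_i(\Gamma^*)\ \xrightarrow{\ \text{within }M_i\ }\ T_i(\Gamma'').$$
The support surfaces and the number of these moves were fixed independently of $\e$, which ends the proof.
\end{proof}

\begin{remark}
If only the term $\|w_t\|_{L^2(\Sigma_t)}$ is kept in (ii), Step 1 is an instance of the phenomenon found in \cite{MM05}. The two other terms require Section~\ref{sec.core}. In the language of \cite{Dap}, only the second level set function evolves during each move, and the closed extension of the surface is renewed between two moves.
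\end{remark}

\subsection{The normal component at the critical order}\label{sec.crit}

In 3d, the tip constructed in Appendix~\ref{app.aux} produces thin needles at a small cost for $N_a$ and $N_{3/2}$.

\begin{proof}[Proof of Proposition~\ref{prop.crit}]
Choose Euclidean coordinates $(x,y)\in\R^2\times\R$, centered at an interior point of $\Gamma_0$, with the $y$ axis normal to $\Gamma_0$ and, in case (ii), pointing outward. For small $\ell$, the box $(-2\ell,2\ell)^2\times(-5\ell,5\ell)$ is relatively compact in $D\setminus\Sigma_0$, and $\Gamma_0$ meets it along a graph $y=f(x)$ with $|f|<\ell$.

\step{Step 1: We grow a needle above a point $x_0\in[-\ell,\ell]^2$.}
Fix $\eta>0$, and let $\calK$ and $P$ be given by Lemma~\ref{lem.cap} in dimension $3$. We first make the graph horizontal near $x_0$, through the path $f+t\chi(\frac{x-x_0}\rho)(f(x_0)-f)$, where $\chi$ is a cutoff equal to $1$ on a large disc that depends only on $\eta$. On this flat part, we create a short needle, made of a rounded base, a piece of cylinder of radius $2\rho$, and a tip $\rho\calK$ placed high enough for the support of its function $P$ to avoid the base. Both the plane and the plane with this needle are radial graphs with respect to the point of the axis located at distance $\rho$ below the base, and we interpolate radially.

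After rescaling by $\rho$, these two motions are smooth and compactly supported, uniformly in $\rho$. Their velocities thus have extensions $V$ supported in a ball of radius $C_\eta\rho$, with $|\nabla^kV|\le C_\eta\rho^{1-k}$ for $k\le2$, and the area of the surface in this ball is at most $C_\eta\rho^2$. By Lemma~\ref{lem.interp}, their lengths for both metrics are at most $C_\eta\rho$.

We then translate the tip upwards at unit speed, until its apex $p_t$ reaches the height $4\ell$. The normal velocity is extended by $V=P((\cdot-p_t)/\rho)$. By Lemma~\ref{lem.cap} and the embedding $W^{2,3/2}(\R^3)\subset H^{3/2}(\R^3)$,
$$a(V,V)^{1/2}+\|V\|_{H^{3/2}(D)}\le C\eta+o(1)\quad\text{as }\rho\to0.$$
The area changes by at most $C_\eta\rho$. For $x_0=0$ and small $\rho$, the final surface is at Hausdorff distance at least $\ell/2$ from $\Gamma_0$. Choosing $\eta$, then $\rho$, proves (i).

\step{Step 2: We inflate many needles.}
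For small $\delta$, we grow a needle above each point of $\delta\Z^2\cap[-\ell,\ell]^2$. By Step 1, the total length is at most $\e/2$ for suitable $\eta$ and $\rho\ll\delta$. Fix a non-zero $\chi\in\calC_c^\infty(2\ell,3\ell)$ with $0\le\chi\le1/4$, and give every needle the radius $2\rho+t\delta\chi(y)$ at heights $y\in(2\ell,3\ell)$, for $t\in[0,1]$. The normal velocity is
$$\delta\chi(y)\big(1+t^2\delta^2\chi'(y)^2\big)^{-1/2}.$$
Multiplied by a fixed cutoff in $x$, this formula gives an extension whose $\calC^2$ norm is $O(\delta)$. The area is $O(1/\delta)$, so both lengths are $O(\delta^{1/2})$. There are at least $(\ell/\delta)^2$ needles, hence the volume increases by at least $\pi\ell^2\int\chi^2$. This proves (ii).
\end{proof}

\section{Conclusion and perspectives}\label{sec.concl}

\noindent The separate treatment of the normal and conormal velocities yields a genuine distance on open planar curves of bounded length, and the zero distance on isotopic open surfaces. In 3d, no modification of the norm of the normal velocity repairs this. Two modifications do: measuring both components in $H^s(D)$ with $s>3/2$, an exponent which cannot be lowered, or measuring the whole velocity vector in $H^1(\Gamma)$, as in Remark~\ref{rem.vector}.

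Three questions are not settled by this work.
\begin{itemize}
\item For closed or clamped surfaces in 3d, we do not know whether $\dist_a$ and $\dist_{3/2}$ separate shapes. The estimates of Section~\ref{sec.core} degenerate exactly at $s=3/2$.
\item In 2d with $\beta=0$, we do not know whether $\dist_a$ still separates curves when no bound is imposed on their length along the path.
\item For closed hypersurfaces in dimension $d\ge4$, the range $3/2\le s\le d/2$ remains open.
\end{itemize}

\appendix

\section{Two auxiliary lemmas}\label{app.aux}

\noindent The first lemma converts pointwise bounds into Sobolev bounds.

\begin{lemma}\label{lem.interp}
Let $U$ be smooth and compactly supported in $Q$ or in $\R^d$. Assume that $|\nabla^kU|\le Ar^{-k}$ for $k=0,1,2$, where $0<r\le1$. Then, for $0\le s\le2$,
$$\|U\|_{H^s}\le CA\,r^{-s}\,|\mathrm{supp}\,U|^{1/2}.$$
\end{lemma}

\begin{proof}
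This is clear for $s=0$ and $s=2$, and $\|U\|_{H^s}\le C\|U\|_{L^2}^{1-s/2}\|U\|_{H^2}^{s/2}$.
\end{proof}

When a hypersurface with normal $\nu$ is translated in the direction $e_Y$, its normal velocity is $\nu\cdot e_Y$. The second lemma provides a tip for which this function has small energy.

\begin{lemma}\label{lem.cap}
Let $j\in\{2,3\}$, and write $q=(X,Y)\in\R^{j-1}\times\R$. For every $\eta>0$, there exist a ball $B$ centered at $0$, a function $P\in\calC_c^\infty(B)$, and a smooth convex hypersurface of revolution $\calK$ with apex $0$ and outward normal $\nu$, such that:
\begin{enumerate}[(i)]
\item outside $B$, $\calK$ coincides with $\{|X|=2,\ Y<0\}$;
\item $\nu\cdot e_Y=P$ on $\calK$;
\item $\|\nabla P\|_{L^2(\R^2)}\le\eta$ if $j=2$, and $\|\nabla P\|_{L^2(\calK)}+\|\nabla^2P\|_{L^{3/2}(\R^3)}\le\eta$ if $j=3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. For large $R$, let $\vartheta(q)=\Theta(\log|q|/\log R)$ and $P=\cos\vartheta$. In the plane, solve
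$$q'(\tau)=\big(\cos\vartheta(q(\tau)),\,-\sin\vartheta(q(\tau))\big),\qquad q(0)=0.$$
Both $X$ and $-Y$ are non-decreasing, and $X-Y\ge\tau$. Hence $|q|$ and $\vartheta(q)$ are non-decreasing, and $|q(\tau)|\ge\tau/\sqrt2$. The curve is thus convex, horizontal near $0$, and eventually a vertical half-line $X=b$ with $b\ge1$. Let $\calK$ be obtained from it by reflection ($j=2$) or rotation ($j=3$) about the $Y$ axis. Then (ii) holds.

The derivatives of $P$ are supported in $\{1\le|q|\le R\}$, where $|\nabla^kP|\le C|q|^{-k}/\log R$ for $k=1,2$. It follows that
$$\|\nabla P\|_{L^2(\R^2)}\le C(\log R)^{-1/2},\qquad\|\nabla^2P\|_{L^{3/2}(\R^3)}\le C(\log R)^{-1/3}.$$
When $j=3$, the area of $\calK\cap\{|q|\le r\}$ is at most $2\sqrt2\pi r^2$. Summing over dyadic annuli gives $\|\nabla P\|_{L^2(\calK)}\le C(\log R)^{-1/2}$. These three norms are invariant under dilations, so a dilation by $2/b$ ensures (i).
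\end{proof}

\section{Growth of a thin tooth}\label{app.tooth}

\noindent This appendix proves Lemma~\ref{lem.tooth}. For $m=2$, we slide the tip of Lemma~\ref{lem.cap}. For $m\ge3$ and $s>1$, translating the top edge of a thin wall is too expensive, and we assemble the wall from a row of tubes instead.

\subsection{The two-dimensional case}

Fix $\eta>0$, and let $\calK$, $P$, $B$ be given by Lemma~\ref{lem.cap} with $j=2$. For $t\in[0,1]$, let $g_t$ be the value of $g$ at $(x_0,t)$. There is a unique linear map
$$A_t(X,Y)=(X,\ b_tX+c_tY),\qquad c_t>0,$$
which is conformal from the Euclidean plane to $(\R^2,g_t)$, and it depends smoothly on $t$. It preserves the lines $X=\pm2$. Choose $k\ge10$ such that all the sets $A_t(2B)$ lie in the disc of radius $k/2$, and set
$$p_t=\big(x_0,\ k\rho+t(1-2k\rho)\big).$$
Let $S_t$ be the curve that coincides with the tooth $S(\{x_0\},2\rho,\rho)$ in $\{y<2\rho\}$, and with $p_t+\rho A_t\calK$ in $\{y>\rho\}$. In the overlap, both consist of the lines $x=x_0\pm2\rho$.

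\step{Step 1: We estimate the cost of the path $S_t$.}
For $q\in\calK$, the point $p_t+\rho A_tq$ has the vertical velocity $(1-2k\rho)e_y+\rho\dot A_tq$. The normal velocity $u_t$ therefore vanishes except at the points with $q\in B$. As $\rho\to0$, the coefficients of $g$ at $p_t+\rho A_tq$ converge to those of $g_t$, smoothly for $q\in\overline B$ and uniformly in $t$. Since $A_t$ is conformal and preserves the upward direction, the $g_t$-normal component of $e_y$ along $A_t\calK$ is $|e_y|_{g_t}\,\nu\cdot e_Y$. Consequently,
$$u_t(p_t+\rho A_tq)=|e_y|_{g_t}P(q)+e_{t,\rho}(q),\qquad q\in\calK,$$
where $e_{t,\rho}$ is supported in $\calK\cap\overline B$ and tends to $0$ in $\calC^1$, uniformly in $t$.

Using a fixed tubular neighborhood of $\calK$, we extend $e_{t,\rho}$ to a smooth function supported in $2B$, which still tends to $0$ in $\calC^1$. The right-hand side above then defines an extension $U_t$ of $u_t$, supported in $p_t+\rho A_t(2B)$. The Dirichlet integral is invariant under dilations in the plane, so
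$$\|U_t\|_{H^1}\le C\eta+o(1),\qquad\|u_t\|_{L^2(S_t)}\le C_\eta\rho^{1/2},$$
where $C$ depends only on $g$.

\step{Step 2: We adjust both ends of the path.}
In the variables $(x-x_0,y)/\rho$, the floor and $S_0$ are two properly embedded lines that do not depend on $\rho$ and coincide outside a compact set. By the smooth Schoenflies theorem, they are related by a compactly supported isotopy of the plane. The same is true of the upper parts of $S_1$ and of the tooth, in the variables $(x-x_0,y-1)/\rho$, once their vertical sides are prolonged downwards.

Scaled back by $\rho$, these two fixed isotopies take place in discs of radius $C_\eta\rho$. Their normal velocities have extensions supported in these discs, with $|\nabla^iU|\le C_\eta\rho^{1-i}$ for $i\le2$. They cost at most $C_\eta\rho$.

The total cost is thus at most $C\eta+o(1)$ as $\rho\to0$. Since $\eta$ is arbitrary, Lemma~\ref{lem.tooth} holds for $m=2$. \qed

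\subsection{The case of dimension three and higher}

We dilate all the coordinates by $L=1/\rho$ and write
$$X=(x-x_0)/\rho,\qquad Y=y/\rho,\qquad\zeta=z_1/\rho\in\R/L\Z.$$
The hypersurfaces below do not depend on the remaining coordinates. The symbol $\nabla$ refers to the dilated variables. For a function $\Phi$, we set $\langle\nabla\Phi\rangle=\rho|\d\Phi|_g$. Its square is a uniformly positive quadratic form in $\nabla\Phi$, whose coefficients have derivatives bounded uniformly in $L$. Define
$$h(Y)=\frac{\sinh(Y-L/2)}{\sinh(L/2)},\qquad b(X,\zeta)=b_0(X)\,(3+\cos2\pi\zeta),$$
where $b_0(X)=e^{-X^2/(9-X^2)}$ for $|X|<3$, and $b_0=0$ otherwise. We shall use the following facts:
\begin{itemize}
\item $h(0)=-1$, $h(L+2)>3$ and $|h|<h'$; on $[-1,L+3]$, $h$ and its derivatives are bounded uniformly in $L$;
\item in one period of $\zeta$, the critical points of $b$ in $\{b>0\}$ are $(0,0)$ and $(0,\frac12)$; they are non-degenerate, with values $4$ and $2$.
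\end{itemize}
Let $\chi(X,Y)$ be a cutoff with uniformly bounded derivatives, equal to $1$ on $[-3,3]\times[0,L+2]$ and supported in $[-4,4]\times[-1,L+3]$. All estimates are understood on the support of $\chi$.

\step{Step 1: We raise a corrugated wall and extend its velocity.}
Consider the zero sets of
$$\Phi_t=1-t\,b(X,\zeta)+h(Y),\qquad t\in[0,1].$$
As $h'>0$, they are smooth graphs. They lie in $\{0\le Y\le L+2\}$, and they coincide with the floor when $t=0$ or $|X|\ge3$. A row of tubes rises around time $1/4$, and these tubes merge, from bottom to top, around time $1/2$. The normal velocity $\rho b/\langle\nabla\Phi_t\rangle$ is extended by
$$U_t=\frac{\rho\,\chi\,b}{\varrho},\qquad\text{where }\ \varrho=\big(\langle\nabla\Phi_t\rangle^4+\Phi_t^2\big)^{1/4}\in(0,C].$$
We have $|\nabla\Phi_t|\le C\varrho$ and $|\Phi_t|\le\varrho^2$, and the higher derivatives of $\Phi_t$ are bounded. Hence $|\nabla^k(\varrho^4)|\le C\varrho^{4-k}$, and so $|\nabla^k\varrho|\le C\varrho^{1-k}$, for $k\le2$.

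Take a dyadic partition of unity $1=\sum_{\lambda\in2^\Z}\omega(\varrho/\lambda)$, with $\omega$ supported in $[\frac12,2]$; only values $\lambda\le C$ contribute. In the original variables, $\omega(\varrho/\lambda)U_t$ satisfies the assumption of Lemma~\ref{lem.interp} with $A=C\rho/\lambda$ and $r=\rho\lambda$. Its support is contained in the set defined by
\begin{equation}\label{eq.bad}
(X,Y)\in\mathrm{supp}\,\chi,\qquad|\nabla\Phi_t|\le C\lambda,\qquad|\Phi_t|\le4\lambda^2.
\end{equation}
Let $\mu_\lambda(t)$ be the measure of the set of $(X,Y,\zeta)$ satisfying \eqref{eq.bad} with $0\le\zeta<1$. There are $L$ periods, so the volume of the support in the original variables is at most $\rho^3L\mu_\lambda(t)=\rho^2\mu_\lambda(t)$. Therefore
\begin{equation}\label{eq.dyadic}
\|U_t\|_{H^s}\le C\rho^{2-s}\sum_{\lambda\le C}\lambda^{-1-s}\mu_\lambda(t)^{1/2}.
\end{equation}

\step{Step 2: We integrate in time.}
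We claim that
\begin{equation}\label{eq.mu}
\int_0^1\mu_\lambda(t)^{1/2}\,\d t\le C\lambda^{5/2}L^{1/2}.
\end{equation}
Since $\mu_\lambda\le CL$, we may assume that $\lambda$ is small. At a point satisfying \eqref{eq.bad}, we have $|h|\le h'\le C\lambda$, hence $|1-tb|\le C\lambda$. This forces $t\ge1/8$ and $b\ge1/2$, and then $|\nabla b|\le C\lambda$. By non-degeneracy, $(X,\zeta)$ is within distance $C\lambda$ of a critical point of $b$ with value $2$ or $4$. It follows that $t$ is within $C\lambda$ of $1/2$ or $1/4$. So $\mu_\lambda$ vanishes outside a set of times of measure $C\lambda$.

Moreover, $(X,\zeta)$ ranges over a set of area $C\lambda^2$, and $Y$ over an interval of length $L+4$. For each such point, $|\partial_t\Phi_t|=b\ge1/2$, so the condition $|\Phi_t|\le4\lambda^2$ confines $t$ to an interval of length at most $16\lambda^2$. Fubini's theorem gives $\int_0^1\mu_\lambda\,\d t\le C\lambda^4L$, and \eqref{eq.mu} follows from the Cauchy-Schwarz inequality.

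Combining \eqref{eq.dyadic} and \eqref{eq.mu}, and using $s<3/2$, we obtain
$$\int_0^1\|U_t\|_{H^s}\,\d t\le C\rho^{3/2-s}\sum_{\lambda\le C}\lambda^{3/2-s}\le C\rho^{3/2-s}.$$

\step{Step 3: We flatten the wall.}
The tooth is the zero set of $\Phi_*=\sigma(|X|-2)+G_\rho(\rho Y)$. For $t\in[0,1]$, let
$$\Psi_t=(1-t)\Phi_1+t\Phi_*=\phi_t(X,\zeta)+h_t(Y),$$
where $\phi_t=(1-t)(1-b)+t\sigma(|X|-2)$ and $h_t=(1-t)h+tG_\rho(\rho\,\cdot)$. Both $\Phi_1$ and $\Phi_*$ are negative for $Y<0$, positive for $Y>L+2$, and have the sign of $Y$ for $|X|\ge3$. The moving part of $\{\Psi_t=0\}$ thus lies in $\{\chi=1\}$.

The zeros of $\phi_t$ satisfy $0<|X|<3$, and $\partial_X\phi_t$ does not vanish there. For $t<1$, this is because $b_0'\neq0$ and $\sigma'\ge0$; for $t=1$, it is because $\sigma'(0)>0$. By compactness, $|\phi_t|+|\partial_X\phi_t|\ge c$. Besides, $|h_t|\le16h_t'$ by \eqref{eq.gamma}, so that $|\phi_t|\le|\Psi_t|+16|\partial_Y\Psi_t|$. We conclude that $|\Psi_t|+|\nabla\Psi_t|\ge c$, uniformly in $t$ and $L$.

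The sets $\{\Psi_t=0\}$ therefore form a smooth path, whose normal velocity is extended by
$$U_t=-\frac{\rho\,\chi\,\partial_t\Psi_t}{(\langle\nabla\Psi_t\rangle^2+\Psi_t^2)^{1/2}}.$$
Lemma~\ref{lem.interp} applies with $A=C\rho$, $r=\rho$ and a support of volume at most $C\rho$. It gives $\|U_t\|_{H^s}\le C\rho^{3/2-s}$.

The total cost is $O(\rho^{3/2-s})$, which proves Lemma~\ref{lem.tooth} for $m\ge3$. \qed

\end{document}
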